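\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\let\eps=\varepsilon
\let\kap=\varkappa
\let\ls=\leqslant
\let\gs=\geqslant
\newcommand{\g}{\gamma}
\newcommand{\pr}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact confidence intervals for the Orey index\\ without bounds on the correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Exact confidence intervals for the Orey index of a Gaussian process are constructed with no prior bound on the correlations of distant increments. An empirical fourth cumulant takes the place of that bound. For stationary increments this costs nothing in the order of the length. If one knows only that the incremental variance at lag $u$ is $\kap^2u^{2\g}(1+O(u^\beta))$, the length at weakly dependent processes is of order $n^{-b}/\ln n$, where $b=\min\{\beta,(2\beta+2\g)/(4\beta+8\g+1)\}$. No interval valid under this assumption has a larger exponent, even at fractional Brownian motion.
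\end{abstract}

\section{Introduction}

Consider a centered Gaussian process $X$ on $[0,T]$, and write $\sigma_X^2(s,t)=\E[X(t)-X(s)]^2$. Throughout, there are $\g\in(0,1)$ and $\kap>0$ such that

\medskip
(C1)\quad $\sigma_X(0,\delta)\asymp\delta^\g$ as $\delta\downarrow0$;

(C2)\quad for every continuous $\varphi\gs0$ with $\varphi(\delta)\to0$ and $\varphi(\delta)/\delta\to\infty$,
\[
\sup_{\varphi(\delta)\ls t\ls T-\delta}\ \sup_{0<u\ls\delta}\Big|\frac{\sigma_X(t,t+u)}{\kap u^\g}-1\Big|\to0\qquad(\delta\downarrow0).
\]
Then $\g$ is the extended Orey index of $X$ \cite{kk1}. The process is observed at the points $kh$, $0\ls k\ls n$, where $h=T/n$. Put
\[
\Delta_k=X((k+1)h)-2X(kh)+X((k-1)h),\qquad Y_k=\frac{\Delta_k}{\kap h^\g},
\]
\[
d_{jk}=\E Y_jY_k,\qquad \nu_n=\max_k\sum_j|d_{jk}|.
\]
If $X=\kap B^\g$, where $B^\g$ is fractional Brownian motion (fBm), then $d_{jk}=\rho_\g(k-j)$, with
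\[
\rho_\g(l)=-\tfrac12\big(|l-2|^{2\g}-4|l-1|^{2\g}+6|l|^{2\g}-4|l+1|^{2\g}+|l+2|^{2\g}\big),\qquad\rho_\g(0)=4-4^\g.
\]

Non-asymptotic intervals for the index of fBm are due to Breton, Nourdin and Peccati \cite{bnp} and to Breton and Coeurjolly \cite{bc}. The closest result to ours is that of Kubilius and Melichov \cite[Theorem 6]{km}, which covers processes satisfying (C1) and (C2). It needs the value of $\kap$, a bound $\eps_n$ for the bias of the quadratic variation, and a bound $\upsilon_n\gs\nu_n$. The resulting length has order $(\eps_n+\sqrt{\upsilon_n/n})/\ln n$. The Orey index describes small lags, whereas $\nu_n$ involves all lags, so $\upsilon_n$ is additional information of a different kind. Limit theorems for quadratic variations likewise assume a bound on $\nu_n$ \cite{kk2} or smoothness of the covariance off the diagonal \cite{abln,IL}.

Our aim is to dispense with $\upsilon_n$ and to determine what this costs. Theorem \ref{main} gives an exact interval under a weaker hypothesis, which is void for stationary increments. It applies, in particular, when nothing is known beyond a rate in (C2):

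\medskip
(C3)\quad for known $\beta,L>0$,
\[
\big|\sigma_X^2(s,t)-\kap^2|t-s|^{2\g}\big|\ls L\kap^2|t-s|^{2\g+\beta},\qquad s,t\in[T/2,T].
\]
The interval then has the stated level for every such process. Whenever $\nu_n$ happens to be bounded, its length is $O_P(n^{-b(\g)}/\ln n)$ (Theorem \ref{upper}), where
\begin{equation}\label{b}
b(\g)=\min\Big\{\beta,\ \frac{2\beta+2\g}{4\beta+8\g+1}\Big\}.
\end{equation}
For example, $b=1/3$ when $\g=1/2$ and $\beta=1$. Theorem \ref{lower} shows that this order is optimal for $\beta\ls1/4$, and optimal up to a factor smaller than $(\ln n)^{1/4}$ for $\beta>1/4$. The constant in our interval is explicit but large. The gain is in the hypotheses and in the optimal order, not in numerical length for a fully specified model.

Section 2 constructs the intervals, Section 3 proves the lower bound, and Section 4 treats particular processes. The letters $c,C$ denote positive constants independent of $n$, and $\|\cdot\|_F$ is the Frobenius norm.

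\section{Confidence intervals}

The main tool is an anti-concentration inequality of the Carbery--Wright type \cite{cw}. We use the following version, which has explicit constants.

\begin{thm}[\cite{nsv}, see also \cite{fr}]
Let $\xi$ be a random vector with a log-concave law, and let $P$ be a real polynomial of degree at most $d$. For $c>0$ and $t\gs1$,
\[
\pr\big(|P(\xi)|>(4t)^dc\big)\ls\pr\big(|P(\xi)|\gs c\big)^t.
\]
\end{thm}

Let $V$ be a polynomial of degree at most four in a Gaussian vector, and let $a\in(0,1)$. If $\pr(|V|<c)>a$, then
\[
\E|V|\ls256c\Big(1+\int_1^\infty4t^3e^{-at}dt\Big)\ls6400\,c\,a^{-4}<(9/a)^4c.
\]
Consequently
\begin{equation}\label{anti}
\pr\big(|V|<(a/9)^4\,\E|V|\big)\ls a.
\end{equation}
Thus one observation of $V$ gives an upper confidence bound for $\E V$, whatever the correlations are. We look for a statistic whose mean dominates the variance of the quadratic variation.

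Fix a set $I\subset\{1,\dots,n-1\}$ of $N$ consecutive integers. For a divisor $m$ of $N$, cut $I$ into $q=N/m$ consecutive blocks $I_1,\dots,I_q$ of length $m$. Let $\mathcal P$ be the set of the $Nm$ ordered pairs $(j,k)$ lying in a common block. For $|l|<m$, let $\mathcal P_l$ consist of those with $k-j=l$, and put $\pi_l=|\mathcal P_l|/(Nm)$. For $y\in\mathbb R^I$ define
\[
S=\frac1N\sum_{k\in I}y_k^2,\qquad Q_i=\frac1m\sum_{k\in I_i}y_k^2,\qquad R_l=\frac1{|\mathcal P_l|}\sum_{(j,k)\in\mathcal P_l}y_jy_k,
\]
\[
V_m=2\sum_{|l|<m}\pi_lR_l^2-\frac1q\sum_{i=1}^q(Q_i-S)^2.
\]
Up to sign, $V_m$ is an empirical fourth cumulant averaged over lags below $m$. Unless stated otherwise, these polynomials are evaluated at $y=Y$. The departure from stationarity within the blocks is measured by
\[
\Theta_m=\frac1q\sum_{i=1}^q(\E Q_i-\E S)^2+\frac2{Nm}\min_{r}\sum_{(j,k)\in\mathcal P}\big(d_{jk}-r(k-j)\big)^2,
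\]
where $r$ ranges over all real sequences. Correlations between different blocks do not enter $\Theta_m$.

Let $\lambda_n\ls\nu_n$ be the largest eigenvalue of $D=(d_{jk})_{j,k\in I}$, and let $\bar d=\max_{k\in I}d_{kk}$. Note that $\bar d$ is bounded in $n$. Otherwise $\sigma_X(t_i,t_i+h_i)/h_i^\g\to\infty$ along a sequence with $h_i\downarrow0$. On a subsequence, either $t_i/h_i$ is bounded, which contradicts (C1), or $t_i/h_i\to\infty$, which contradicts (C2) for a function with $\varphi(h_i)\ls t_i$.

\begin{prop}\label{mom}
We have
\begin{equation}\label{id}
\E V_m=\Var S+2\sum_l\pi_l\Var R_l-\Theta_m.
\end{equation}
Moreover, with an absolute constant $C$,
\begin{equation}\label{size}
\Var S\ls\frac{2\lambda_n\bar d}N,\qquad\E|V_m|\ls C\Big(\frac{\lambda_n\bar d}{\sqrt{mN}}+\Theta_m\Big).
\end{equation}
\end{prop}

\begin{proof}
Write $V_m=V'-V''$, with $V'=2\sum_l\pi_lR_l^2$. Since $S$ is the average of the $Q_i$,
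\[
\E V''=\frac1q\sum_i\Var Q_i-\Var S+\frac1q\sum_i(\E Q_i-\E S)^2.
\]
By the Isserlis formula, and because $\E R_l$ is the average of $d_{jk}$ over $\mathcal P_l$,
\[
\frac1q\sum_i\Var Q_i=\frac2{Nm}\sum_{\mathcal P}d_{jk}^2=2\sum_l\pi_l(\E R_l)^2+\frac2{Nm}\min_r\sum_{\mathcal P}\big(d_{jk}-r(k-j)\big)^2.
\]
These two equalities give (\ref{id}).

Put $w=\lambda_n\bar d$. Then $\Var S=2N^{-2}\tr D^2\ls2w/N$, and similarly $\Var Q_i\ls2w/m$. The Gaussian Poincar\'e inequality $\Var F(Y)\ls\lambda_n\E|\nabla F(Y)|^2$ gives $\Var R_l\ls4w/|\mathcal P_l|$, so that $\sum_l\pi_l\Var R_l\ls8w/N$. Hence
\[
|\E V_m|\ls18w/N+\Theta_m,\qquad\E V'+\E V''\ls20w/m+\Theta_m.
\]
For $j\in I_i$,
\[
\partial_jV'=\frac8{Nm}\sum_{k\in I_i}R_{k-j}y_k,\qquad\partial_jV''=\frac4N(Q_i-S)y_j.
\]
As $\sum_{j,k\in I_i}R_{k-j}^2=m^2V'/2$, it follows that
\[
|\nabla V'|^2\ls\frac{32}NV'S,\qquad|\nabla V''|^2=\frac{16}{Nq}\sum_i(Q_i-S)^2Q_i.
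\]
If $G$ is a quadratic polynomial in $Y$, hypercontractivity yields $\E G^2Q_i\ls\|G\|_4^2\|Q_i\|_2\ls C\bar d\,\E G^2$. The same holds with $S$ in place of $Q_i$. The Poincar\'e inequality now gives
\[
\Var V_m\ls\frac{Cw}N(\E V'+\E V'')\ls\frac{Cw}N\Big(\frac wm+\Theta_m\Big),
\]
and (\ref{size}) follows because $m\ls N$.
\end{proof}

We now define the interval, for known $\kap$. To each trial value $g\in(0,1)$ attach a divisor $m(g)$ of $N$ and numbers $\eps_n(g),\eta_n(g)\gs0$, all non-random. Let $S_n$ and $V_{n,m}$ be the values of $S$ and $V_m$ at the observed vector $(\Delta_k)_{k\in I}$. For $\alpha\in(0,1)$ set
\[
C_\alpha=\sqrt{2/\alpha}\,(18/\alpha)^2,\qquad\delta_n(g)=\eps_n(g)+\sqrt{2/\alpha}\,\eta_n(g).
\]
Let $\mathcal I_n$ be the convex hull of the set of $g\in(0,1)$ for which
\begin{equation}\label{ci}
\big|S_n-\kap^2h^{2g}(4-4^g)\big|\ls C_\alpha|V_{n,m(g)}|^{1/2}+\kap^2h^{2g}\delta_n(g).
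\end{equation}

\begin{thm}\label{main}
Suppose that
\begin{equation}\label{hyp}
\Big|\frac1N\sum_{k\in I}d_{kk}-(4-4^\g)\Big|\ls\eps_n(\g),\qquad\Theta_{m(\g)}\ls\eta_n^2(\g).
\end{equation}
Then $\pr(\g\in\mathcal I_n)\gs1-\alpha$. If, in addition, $m,\eps_n,\eta_n$ do not depend on $g$ and
\[
r_n:=\eps_n+\eta_n+\sqrt{\lambda_n}\,(mN)^{-1/4}\to0,
\]
then $|\mathcal I_n|=O_P(r_n/\ln n)$.
\end{thm}

\begin{proof}
By Chebyshev's inequality and (\ref{anti}), with probability at least $1-\alpha$ both
\[
|S-\E S|^2\ls(2/\alpha)\Var S\qquad\text{and}\qquad\E|V_{m(\g)}|\ls(18/\alpha)^4|V_{m(\g)}|
\]
hold. By (\ref{id}), $\Var S\ls\E|V_{m(\g)}|+\eta_n^2(\g)$. On that event, therefore,
\[
|S-(4-4^\g)|\ls C_\alpha|V_{m(\g)}|^{1/2}+\delta_n(\g).
\]
Multiplying by $\kap^2h^{2\g}$ gives (\ref{ci}) at $g=\g$.

To bound the length, put $\rho=4-4^\g$ and $e_n(g)=|S-\rho|+C_\alpha|V_{m(g)}|^{1/2}$. Let $g$ satisfy (\ref{ci}), and put $y=h^{2(g-\g)}$. Then
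\[
|y(4-4^g)-\rho|\ls e_n(g)+y\delta_n(g).
\]
Assume that $e_n(g)+\delta_n(g)\ls\rho/4$. Then $y\gs\rho/8$, so $g\ls\g+C/\ln n$. For large $n$ this gives $4-4^g\gs3\rho/4$, and hence $y\ls3$. Between $g$ and $\g$ the derivative of $x\mapsto h^{2(x-\g)}(4-4^x)$ is thus at most $-c\ln n$. We conclude that
\begin{equation}\label{det}
|g-\g|\ls C\,\frac{e_n(g)+\delta_n(g)}{\ln n}\qquad\text{if (\ref{ci}) holds and }e_n(g)+\delta_n(g)\ls\rho/4.
\end{equation}
Under the additional assumption, $e_n+\delta_n$ does not depend on $g$, and it is $O_P(r_n)$ by (\ref{size}).
\end{proof}

\begin{rem}\rm
The hypotheses of \cite[Theorem 6]{km} imply (\ref{hyp}). Indeed, take one block, $m=N=n-1$, and $r=0$. If $\nu_n\ls\upsilon_n$, then $\Theta_N\ls2N^{-2}\tr D^2\ls2\upsilon_n(3+\eps_n)/N$. Theorem \ref{main} then gives the same order $(\eps_n+\sqrt{\upsilon_n/n})/\ln n$ as in \cite{km}. At the other extreme, $m=1$, condition (\ref{hyp}) involves only the variances $d_{kk}$.
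\end{rem}

Under (C3) the block length has to be balanced against $\Theta_m$. Let $\mathcal G_\g$ be the class of centered Gaussian processes satisfying (C1)--(C3) with index $\g$ and the given $\kap,\beta,L$. For $n\gs4$ let $N$ be the largest power of two not exceeding $n/2-1$, and let $I=\{n-N,\dots,n-1\}$. Put $p(g)=2g+\beta$. Let $m(g)$ be the largest power of two not exceeding $N^{(4\beta-1)_+/(4p(g)+1)}$, and set
\[
\eps_n(g)=8Lh^\beta2^{p(g)},\qquad\eta_n(g)=14Lh^\beta(m(g)+1)^{p(g)}.
\]

\begin{thm}\label{upper}
With these choices, $\pr(\g\in\mathcal I_n)\gs1-\alpha$ for all $n\gs4$, $\g\in(0,1)$ and $X\in\mathcal G_\g$. For every $\upsilon>0$,
\[
|\mathcal I_n|=O_P\big(n^{-b(\g)}/\ln n\big),
\]
uniformly over $\g$ in a compact subset of $(0,1)$ and over $X\in\mathcal G_\g$ with $\lambda_n\ls\upsilon$.
\end{thm}

\begin{proof}
Write $p=p(\g)$ and $(a_{-1},a_0,a_1)=(1,-2,1)$. Since
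\[
\E\Delta_j\Delta_k=-\tfrac12\sum_{i,i'}a_ia_{i'}\sigma_X^2\big((j+i)h,(k+i')h\big),
\]
condition (C3) gives
\begin{equation}\label{entry}
|d_{jk}-\rho_\g(k-j)|\ls8Lh^\beta(|k-j|+2)^p,\qquad j,k\in I.
\end{equation}
The choice $r=\rho_\g$ shows that $\Theta_m\ls3\,(8Lh^\beta(m+1)^p)^2$. This proves (\ref{hyp}), and with it the coverage.

The definition of $m(g)$ gives, uniformly in $g$,
\[
\delta_n(g)+(m(g)N)^{-1/4}\ls Cn^{-b(g)}.
\]
Let $\lambda_n\ls\upsilon$. By (\ref{entry}), $\bar d\ls C$. Using the better of $r=\rho_\g$ and $r=0$, we have for every $m$
\[
\Theta_m\ls Cn^{-2\beta}+C\min\{m^{2p}n^{-2\beta},m^{-1}\}\ls Cn^{-2\beta/(2p+1)}.
\]
The function $m(\cdot)$ takes $O(\ln n)$ values. Hence (\ref{size}) gives $\sup_g(e_n(g)+\delta_n(g))=O_P(n^{-c})$. By (\ref{det}), with probability tending to one every solution of (\ref{ci}) satisfies $|g-\g|\ls1/\ln n$.

In this range $n^{-b(g)}\asymp n^{-b(\g)}$, and $m(g)$ takes a bounded number of values, all comparable with $m(\g)$. By (\ref{size}), the supremum of $e_n(g)+\delta_n(g)$ over the range is $O_P(n^{-b(\g)})$. A second application of (\ref{det}) completes the proof.
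\end{proof}

\begin{rem}\rm
The scale may be unknown if a bound $\g\ls\g^\circ<1$ is given. For even $n\gs8$, retain those $g\ls\g^\circ$ for which some trial value of $\kap$ satisfies (\ref{ci}) for both $n$ and $n/2$, with $\alpha/2$ in place of $\alpha$. The coverage is at least $1-\alpha$. Let $y$ be the trial value of $\kap^2h^{2g}(4-4^g)$ divided by the true value of $\kap^2h^{2\g}$. Then
\[
|y-\rho|\ls e_n(g)+Cy\delta_n(g),\qquad|4^{g-\g}y-\rho|\ls e_{n/2}(g)+Cy\delta_{n/2}(g).
\]
So $|g-\g|\ls C(e_n+e_{n/2}+\delta_n+\delta_{n/2})(g)$ once the right side is small. The two steps of the last proof give the length $O_P(n^{-b(\g)})$ when $\lambda_n$ is bounded.
\end{rem}

\section{Optimality}

We show that an interval valid under (C3) cannot be much shorter than $\mathcal I_n$, even when the data come from fBm. The reduction to a mixture is the usual one for honest intervals, see Low \cite{low}. The work lies in finding Gaussian processes of one fixed index whose mixture looks like fBm with a random index.

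The first lemma combines the random orthogonal representations of Lov\'asz, Saks and Schrijver \cite{lss} with the near-normality of coordinates on a sphere, quantified by Diaconis and Freedman \cite{df}.

\begin{lem}\label{sphere}
Let $\Lambda_1,\dots,\Lambda_R$ be compact intervals, with no point lying in more than $q$ of them, and let $M\gs2q+16$. There are random unit vectors $v_1,\dots,v_R\in\mathbb R^M$ such that:

(i) $v_a\perp v_{a'}$ whenever $a\ne a'$ and $\Lambda_a\cap\Lambda_{a'}\neq\emptyset$;

(ii) $\pr(|\langle v_a,v_{a'}\rangle|>t)\ls2e^{-Mt^2/4}$ for $a\neq a'$ and $t>0$;

(iii) for every $x\in\mathbb R^M$, the law of $(\langle v_a,x\rangle)_{a\ls R}$ is within total variation distance $C\sqrt{Rq}/M$ of the law of $R$ independent $\mathcal N(0,|x|^2/M)$ variables, where $C$ is absolute.
\end{lem}

\begin{proof}
Order the intervals by their left endpoints. The earlier intervals that meet $\Lambda_a$ all contain its left endpoint. So there are $k<q$ of them, and they meet pairwise. By induction their vectors are orthonormal. Choose $v_a$ uniformly on the unit sphere of their orthogonal complement, which has dimension $M'=M-k\gs M/2$. This gives (i), and (ii) is the standard bound for spherical caps.

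For (iii) we may assume that $|x|^2=M$. Given the earlier vectors, $\langle v_a,x\rangle$ is distributed as $\sqrt\tau\,\zeta$. Here $\zeta$ has variance one and density proportional to $(1-y^2/M')_+^{(M'-3)/2}$, and
\[
\tau=\frac1{M'}\Big(M-\sum_{a'}\langle v_{a'},x\rangle^2\Big),
\]
the sum running over the $k$ earlier neighbours. The Kullback--Leibler divergence of this conditional law from $\mathcal N(0,1)$ equals that of $\zeta$ plus $(\tau-1-\ln\tau)/2$. By the Gaussian logarithmic Sobolev inequality, the divergence of $\zeta$ is at most
\[
\frac12\,\E\Big(\frac{\zeta(3-\zeta^2)}{M'-\zeta^2}\Big)^2\ls\frac C{M^2}.
\]
If $k=0$, then $\tau=1$. Otherwise, the joint law of the vectors is rotation invariant, so $M'\tau/M$ has the Beta$(M'/2,k/2)$ law. Thus $\E\tau=1$. The trigamma function satisfies $\psi_1(y)\ls y^{-1}+y^{-2}$, whence
\[
-\E\ln\tau=\int_{M'/2}^{M/2}\big(\psi_1(y)-y^{-1}\big)dy\ls\frac{8k}{M^2}.
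\]
By the chain rule the total divergence is at most $CRq/M^2$. Pinsker's inequality gives (iii).
\end{proof}

\begin{thm}\label{lower}
Let $\alpha\in(0,1/2)$ and $\g\in(0,1)$. Put $\vartheta=0$ if $\beta\ls1/4$, and $\vartheta=1/(8\beta+16\g+2)$ otherwise. There is $c>0$ such that the following holds for all large $n$. Let $\mathcal J_n$ be any interval, computed from $(X(kh))_{k\ls n}$, such that
\[
\pr(g\in\mathcal J_n)\gs1-\alpha\qquad\text{for all }g\in(0,1)\text{ and }X\in\mathcal G_g.
\]
Then there is $H$ with $|H-\g|\ls1/\ln n$ such that, for $X=\kap B^H$,
\[
\pr\Big(|\mathcal J_n|\gs\frac{c\,n^{-b(\g)}}{(\ln n)^{1+\vartheta}}\Big)\gs\frac{1-2\alpha}2.
\]
\end{thm}

\begin{proof}
Put $p=2\g+\beta$, and write $X(t)=\kap h^\g Z(t/h)$ with $Z(0)=0$. Then $X\in\mathcal G_\g$ as soon as
\begin{equation}\label{class}
\big|\sigma_Z^2(s,t)-|t-s|^{2\g}\big|\ls Lh^\beta|t-s|^p,\qquad s,t\in[0,n].
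\end{equation}
Let $\pr_g$ denote the law of the data when $X=\kap B^g$. In that case
\[
\sigma_Z^2(s,t)=\int_{\mathbb R}|e^{i\theta(t-s)}-1|^2f_g(\theta)\,d\theta,\qquad f_g(\theta)=h^{2(g-\g)}c_g|\theta|^{-1-2g},
\]
where $c_g$ is a smooth positive function of $g$.

\medskip
\emph{The case $\beta\ls1/4$.} Let $H=\g+\delta$, where $\delta=c_0n^{-\beta}/\ln n$. Define an even function $e$ by setting, for $\theta>0$,
\[
e(\theta)=(f_H-f_\g)(\theta)\mathbf 1_{(0,2\pi)}+\sum_{k\gs0}(f_H-f_\g)(\theta+2\pi k)\mathbf 1_{[2\pi,4\pi)}+x\big(\mathbf 1_{[2\pi,4\pi)}-\mathbf 1_{[4\pi,6\pi)}\big),
\]
with $x$ chosen so that $\int\theta^2e(\theta)d\theta=0$. By the mean value theorem,
\[
|f_H-f_\g|(\theta)\ls C\delta(\ln n+|\ln\theta|)\max(1,\theta^{-2\delta})\,\theta^{-1-2\g}.
\]
Hence $|x|\ls C\delta\ln n$, and $|e|\ls C\delta\ln n$ on $[2\pi,6\pi)$. So $f_\g+e\gs0$ for large $n$.

Let $Z$ have stationary increments with spectral density $f_\g+e$. Its incremental variance at integer lags is the one given by $f_H$, so the data have law $\pr_H$. Put $u=|t-s|$. For $1\ls u\ls n$, the substitution $y=\theta u$ bounds the left side of (\ref{class}) by $C\delta u^{2\g}\ln n$. For $u\ls1$, the choice of $x$ and the inequality $|1-\cos y-y^2/2|\ls y^4$ bound it by $C\delta u^4\ln n$. So (\ref{class}) holds for small $c_0$. Under $\pr_H$, the interval $\mathcal J_n$ therefore contains both $\g$ and $H$ with probability at least $1-2\alpha$.

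\medskip
\emph{The case $\beta>1/4$.} With a large constant $C_0$, to be fixed later, put
\[
m=\big\lceil(n^{4\beta-1}\ln^2n)^{1/(4p+1)}\big\rceil,\qquad M=\big\lceil C_0\sqrt{nm}\big\rceil.
\]
Then $n^c\ls m=o(M)$, and
\begin{equation}\label{M}
M^{-1/2}\asymp n^{-b(\g)}(\ln n)^{-\vartheta},\qquad m^{-p}\sqrt{(\ln n)/M}\ls C_0^{-1/2}n^{-\beta}.
\end{equation}
We call a quantity negligible if it is $O(n^{-k})$ for every $k$.

\emph{Step 1: a localized expansion of the derivative in $g$.} Let $F_g(\theta)=\sum_{k\in\mathbb Z}f_g(\theta+2\pi k)$. For $g$ near $\g$ and $0<|\theta|\ls4\pi/3$, the ratio
\[
F_g(\theta)/f_g(\theta)=1+\sum_{k\ne0}\big|\theta/(\theta+2\pi k)\big|^{1+2g}
\]
is bounded, and so is each of its derivatives $\partial_g^i(\theta\partial_\theta)^l$. Therefore, in this range,
\begin{equation}\label{ell}
\ell(\theta):=-\partial_g\ln F_g(\theta)\big|_{g=\g}=2\ln(n|\theta|)+O(1),\qquad\partial_g^2\ln F_g(\theta)=O(1).
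\end{equation}

We use the Meyer window, as in the wavelet expansion of fBm \cite{mst}. This is a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ for $|\theta|\ls2\pi/3$ and to $0$ for $|\theta|\gs4\pi/3$, such that $\sqrt{1-\chi^2}$ is smooth and $\sum_k\chi^2(\theta+2\pi k)=1$. The function $\omega(\theta)=\chi(\theta)\sqrt{1-\chi^2(2\theta)}$ is smooth, and $\omega^2(\theta)=\chi^2(\theta)-\chi^2(2\theta)$. Let $J=\lfloor\frac34\log_2n\rfloor$ and
\[
A_j(\theta)=c_0\,\omega^2(2^j\theta)F_\g(\theta)\ell(\theta)/\ln n,\qquad0\ls j<J.
\]
On the supports of these functions $\ell\asymp\ln n$. We fix $c_0>0$ so small that $\sum_jA_j\ls f_\g/4$. The $2\pi$-periodization of $\sum_jA_j$ is
\[
A(\theta)=c_0\big(1-\chi^2(2^J\theta)\big)F_\g(\theta)\ell(\theta)/\ln n,\qquad|\theta|\ls\pi.
\]

For $k\in\mathbb Z$ put $t_{jk}=2^{j-1}k$, and define the real functions
\[
\phi_{jk}(t)=\Big(\frac{2^{j-1}}{2\pi}\Big)^{1/2}\int_{\mathbb R}e^{i\theta(t-t_{jk})}\sqrt{A_j(\theta)}\,d\theta.
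\]
Parseval's identity on $[-2^{1-j}\pi,2^{1-j}\pi]$ gives
\begin{equation}\label{pars}
\sum_k\phi_{jk}(s)\phi_{jk}(t)=\int_{\mathbb R}e^{i\theta(t-s)}A_j(\theta)\,d\theta.
\end{equation}
The functions $y\mapsto2^{-j(\g+1/2)}\sqrt{A_j(2^{-j}y)}$ have a common compact support, and their derivatives of each order are bounded uniformly in $j$ and $n$. Integration by parts gives, for every $l$,
\begin{equation}\label{decay}
|\phi_{jk}^{(i)}(t)|\ls C_l2^{j\g}\big(1+2^{-j}|t-t_{jk}|\big)^{-l},\qquad i=0,1,2.
\end{equation}

Let $\mathcal A$ be the set of $a=(j,k)$ with $|t_a|\ls2n$, so that $|\mathcal A|\ls Cn$. For $a\in\mathcal A$ put
\[
w_j=\frac{2^jm}{(j+1)^2},\qquad\psi_a(t)=\phi_a(t)\,\chi\Big(\frac{5(t-t_a)}{w_j}\Big),\qquad\bar\psi_a=\psi_a-\psi_a(0).
\]
Then $\psi_a$ vanishes for $|t-t_a|\gs w_j$. Since $2^{-j}w_j\gs n^c$, (\ref{decay}) shows that $\psi_a-\phi_a$ is negligible in the Sobolev space $W^{2,2}(\mathbb R)$, uniformly in $a$.

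Let $\mu$ be a finitely supported signed measure of total mass zero, and put $\sigma^2=\Var\int B^\g d\mu=\int|\hat\mu|^2f_\g$. By (\ref{pars}), $\sum_a(\int\phi_a\,d\mu)^2\ls\sigma^2/4$. Fourier inversion, the Cauchy--Schwarz inequality and the bound $1/f_\g\ls C(1+\theta^4)$ give
\[
\Big|\int(\psi_a-\phi_a)\,d\mu\Big|\ls C\sigma\|\psi_a-\phi_a\|_{W^{2,2}}.
\]
Hence $\sum_a(\int\psi_a\,d\mu)^2\ls\sigma^2$ for large $n$. So there is a centered Gaussian process $Z'$ with covariance
\[
\E B^\g_sB^\g_t-\sum_{a\in\mathcal A}\bar\psi_a(s)\bar\psi_a(t).
\]

\emph{Step 2: random members of $\mathcal G_\g$.} Let $\Lambda_a=[t_a-2w_j,t_a+2w_j]$. For large $n$, a point lies in at most $\sum_j(8m(j+1)^{-2}+1)\ls15m$ of these intervals. Take $v=(v_a)$ from Lemma \ref{sphere} and a standard Gaussian vector $\xi\in\mathbb R^M$, with $v,\xi,Z'$ independent. Set
\[
Z^v(t)=Z'(t)+\sum_{a\in\mathcal A}\langle v_a,\xi\rangle\bar\psi_a(t).
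\]
For fixed $v$ this is a centered Gaussian process. With $x_a=\psi_a(t)-\psi_a(s)$ and $u=|t-s|$,
\begin{equation}\label{err}
\sigma^2_{Z^v}(s,t)-u^{2\g}=\sum_{a\ne a'}x_ax_{a'}\langle v_a,v_{a'}\rangle.
\end{equation}

Suppose that $x_ax_{a'}\ne0$, and that $a=(j,k)$ has $w_j\gs u$. Then $\Lambda_a$ contains both $s$ and $t$, while $\Lambda_{a'}$ contains at least one of them. So $v_a\perp v_{a'}$. Thus only levels with $w_j<u$ contribute to (\ref{err}). As $2\g<p$, we have $w_j\gs cm2^{2\g j/p}$, so these levels satisfy $2^{2\g j}\ls C(u/m)^p$. Also $\sum_k|x_{jk}|\ls C2^{j\g}$ by (\ref{decay}).

By Lemma \ref{sphere}(ii), with probability tending to one $|\langle v_a,v_{a'}\rangle|\ls4\sqrt{(\ln n)/M}$ for all $a\ne a'$. For such $v$ and all $s,t$, the modulus of (\ref{err}) is at most
\[
C\sqrt{\frac{\ln n}M}\Big(\sum_{j:\,w_j<u}2^{j\g}\Big)^2\ls C\sqrt{\frac{\ln n}M}\Big(\frac um\Big)^p\ls CC_0^{-1/2}n^{-\beta}u^p,
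\]
where $C$ does not depend on $C_0$. For large $C_0$ this gives (\ref{class}).

\emph{Step 3: the mixture is close to fBm with a random index.} For an even function $F$, let $\Gamma(F)$ be the $n\times n$ matrix with entries
\[
\int_{-\pi}^\pi e^{i(j-k)\theta}|e^{i\theta}-1|^2F(\theta)\,d\theta.
\]
Under $\pr_g$ the unit increments of $Z$ have covariance $\Gamma(F_g)$. Put $\Gamma=\Gamma(F_\g)$, and let $\Gamma-\Psi$ be the covariance of the unit increments of $Z'$. Then $0\ls\Psi\ls\Gamma$. By (\ref{pars}) and (\ref{decay}), $\Psi-\Gamma(A)$ is negligible. Here we use that the omitted functions $\phi_{jk}$ are centered at distance at least $n\gs2^jn^{1/4}$ from $[0,n]$.

Fix $\xi$, put $z=|\xi|^2/M-1$, and average over $v$. By Lemma \ref{sphere}(iii), the law of the unit increments of $Z^v$ is within total variation distance $C\sqrt{nm}/M\ls C/C_0$ of $\mathcal N(0,\Gamma+z\Psi)$. Put $H(z)=\g-c_0z/\ln n$. We claim that, for fixed $C_1$ and uniformly in $|z|\ls C_1M^{-1/2}$,
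\begin{equation}\label{claim}
\big\|\Gamma(F_{H(z)})-\Gamma-z\Psi\big\|_*\to0,\qquad\text{where }\|E\|_*=\|\Gamma^{-1/2}E\Gamma^{-1/2}\|_F.
\end{equation}

First, $\|\Gamma^{-1}\|\ls Cn$. Indeed, $|e^{i\theta}-1|^2F_\g(\theta)\gs c|\theta|$, and a trigonometric polynomial with $n$ coefficients has at least half of its squared $L^2$ norm in $|\theta|\gs1/n$. So negligible matrices may be ignored, and $\Psi$ may be replaced by $\Gamma(A)$. Let $\theta_0=n^{-5/(1-\g)}$. For $\theta_0\ls|\theta|\ls\pi$ we have $|\ell|\ls C\ln n$. Thus (\ref{ell}) gives
\[
F_{H(z)}-F_\g-zA=G_1+z^2G_2+zG_3,
\]
where $G_1=(F_{H(z)}-F_\g)\mathbf 1_{\{|\theta|<\theta_0\}}$, $|G_2|+|G_3|\ls CF_\g$, and $G_3$ is supported in $|\theta|\ls Cn^{-3/4}$.

The entries of $\Gamma(G_1)$ are $O(n^{-5})$, so $\|\Gamma(G_1)\|_*\to0$. For $i=2,3$ the matrix $\Gamma^{-1/2}\Gamma(G_i)\Gamma^{-1/2}$ has bounded operator norm. Hence $z^2\|\Gamma(G_2)\|_*\ls C\sqrt n/M\to0$. In $\Gamma(G_3)$ replace $e^{i(j-k)\theta}$ by its Taylor polynomial of degree $\lceil n^{1/3}\rceil$. Since $|(j-k)\theta|\ls Cn^{1/4}$, the change is negligible, and the new matrix has rank at most $\lceil n^{1/3}\rceil+1$. As $M\gs\sqrt n$, we get $|z|\,\|\Gamma(G_3)\|_*\ls Cn^{-1/4}n^{1/6}\to0$. This proves (\ref{claim}).

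The eigenvalues of $\Gamma^{-1/2}(\Gamma+z\Psi)\Gamma^{-1/2}$ lie within $|z|$ of $1$. By (\ref{claim}), the Kullback--Leibler divergence between $\mathcal N(0,\Gamma+z\Psi)$ and $\mathcal N(0,\Gamma(F_{H(z)}))$ tends to zero. So does their total variation distance.

\emph{Step 4: conclusion.} Let $\epsilon=(1-2\alpha)/8$. Fix $C_0$ so large that Step 2 applies and the distance $C/C_0$ in Step 3 is at most $\epsilon$. Since $\sqrt M z$ converges in law to $\mathcal N(0,2)$, there are $c_1,C_1>0$ such that the event $\Omega=\{c_1\ls\sqrt M|z|\ls C_1\}$ has probability at least $1-\epsilon$ for large $n$.

By Step 2, under the mixture of the processes $Z^v$ the interval $\mathcal J_n$ contains $\g$ with probability at least $1-\alpha-\epsilon$. By Step 3,
\[
\E\big[\mathbf 1_\Omega\,\pr_{H(z)}(\g\in\mathcal J_n)\big]\gs1-\alpha-4\epsilon.
\]
So $\pr_H(\g\in\mathcal J_n)\gs1-\alpha-4\epsilon$ for some $H=H(z)$ with $c_1\ls\sqrt M|z|\ls C_1$. Also $\pr_H(H\in\mathcal J_n)\gs1-\alpha$. With probability at least $(1-2\alpha)/2$ the interval contains both points, and then $|\mathcal J_n|\gs c_0c_1M^{-1/2}/\ln n$. It remains to use (\ref{M}).
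\end{proof}

\section{Applications}

In this section we use a single block, $m=N=n-1$. Then $\Theta_N$ is $2N^{-2}$ times the squared Frobenius distance from $D$ to the Toeplitz matrices.

\subsection{Processes with stationary increments}

Let $X$ have stationary increments, with $|\sigma_X^2(0,u)-\kap^2u^{2\g}|\ls L\kap^2u^{2\g+\beta}$ for $u\ls T$. The matrix $D$ is Toeplitz, and $\E\Delta_k^2=4\sigma_X^2(0,h)-\sigma_X^2(0,2h)$. So (\ref{hyp}) holds with
\[
\eps_n=8L(2h)^\beta,\qquad\eta_n=0.
\]
The interval $\mathcal I_n$ is exact with no further condition on the spectral measure. If $\nu_n=o(n)$, then
\[
|\mathcal I_n|=O_P\Big(\frac{n^{-\beta}+\sqrt{\nu_n/n}}{\ln n}\Big).
\]
This is the order that \cite{km} attains when $\nu_n$ is known. For $\beta>1/4$ we have $b(\g)<\min\{\beta,1/2\}$. Hence, by Theorem \ref{lower}, the same order cannot be attained once stationarity of the increments is dropped.

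\subsection{Sub-fractional and bifractional Brownian motion}

These processes have the covariance functions
\[
s^{2H}+t^{2H}-\tfrac12\big[(s+t)^{2H}+|t-s|^{2H}\big]\qquad\text{and}\qquad2^{-K}\big[(s^{2H}+t^{2H})^K-|t-s|^{2HK}\big].
\]
They satisfy (C1) and (C2) with $(\g,\kap^2)=(H,1)$ and $(HK,2^{1-K})$ respectively \cite{kk1}. In \cite{km} the bifractional case is restricted to $H<1/2$.

\begin{lem}
For both processes and all $H,K\in(0,1)$, the matrix $E=(d_{jk}-\rho_\g(k-j))$ satisfies $|\tr E|\ls7$ and $\|E\|_F\ls7$.
\end{lem}

\begin{proof}
By \cite{bc}, $\sum_{l\in\mathbb Z}|\rho_\g(l)|\ls\frac83\rho_\g(0)\ls8$, so $\sum_{l\gs1}|\rho_\g(l)|\ls5/2$.

In the sub-fractional case $E_{jk}=\rho_H(j+k)$, whence $|\tr E|\ls5/2$. A fourth difference is an average of the fourth derivative, so $|\rho_H(l)|$ is non-increasing for $l\gs2$. Thus $(l-1)|\rho_H(l)|\ls5/2$, and $\|E\|_F^2\ls\sum_{l\gs2}(l-1)\rho_H^2(l)\ls25/4$.

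In the bifractional case we use the decomposition of Lei and Nualart \cite{ln}. The matrix $-E$ is the covariance matrix of the unit second differences of $U(t)=W(t^{2H})$, where $\E W(x)W(y)=\frac12[x^K+y^K-(x+y)^K]$. Differentiating this covariance gives $\E W'(1)^2\ls1/16$ and $\E W''(1)^2\ls1/16$. Since $U''(1)=4H^2W''(1)+2H(2H-1)W'(1)$, self-similarity yields $\E U''(t)^2\ls\frac94t^{2HK-4}$. Therefore $-E_{kk}\ls\frac94(k-1)^{-2}$ for $k\gs2$, while $-E_{11}\ls\rho_\g(0)\ls3$. As $-E$ is positive semidefinite, $\|E\|_F\ls|\tr E|\ls3+3\pi^2/8<7$.
\end{proof}

So Theorem \ref{main} applies with $\eps_n=7/(n-1)$, $\eta_n=10/(n-1)$ and $\lambda_n\ls15$. For given $\kap$ it yields exact intervals of length $O_P(n^{-1/2}/\ln n)$ for all these parameter values.

\end{document}
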